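Claude

*Autonomous unpublished manuscript*

*Article*

# An Isomorphic Kakutani–James Theorem, with Applications to Systems of Variational Inequalities

**Abstract:** Suppose that every vector of a real Banach space can be halved in norm by a nonexpansive linear operator that differs from the identity by an operator of rank at most $k$. We prove that the space is isomorphic to a Hilbert space. The isomorphism constant depends only on $k$; it is obtained by compactness and is not explicit. The same conclusion follows if every closed hyperplane contains a norm-one complemented subspace of codimension at most $k$ in the space. As an application, every smooth space not isomorphic to a Hilbert space has, for each $k$, a half-space with the following property: on every nonempty closed convex subset determined by $k$ linear functionals, some system of variational inequalities with inverse-strongly accretive operators has no solution.

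**Keywords:** variational inequalities; nonexpansive retraction; norm-one projection; accretive operator; characterization of Hilbert space; Banach–Mazur distance

---

## 1. Introduction

All Banach spaces in this paper are real. We write $E^*$ for the dual of $E$ and $\mathbb B_E$ for its closed unit ball. If $E$ is smooth, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A mapping is nonexpansive if it is 1-Lipschitzian. A set $C\subset E$ is a nonexpansive retract if some nonexpansive mapping of $E$ into $C$ fixes each point of $C$. In a smooth space, $B:C\to E$ is $\alpha$-inverse-strongly accretive, where $\alpha>0$, if

$$\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2,\quad\forall x,y\in C.$$

Given a nonempty closed convex set $C$, two such mappings $B_1,B_2$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $\bar x,\bar y\in C$ with

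$$\begin{cases}\langle\mu_1B_1\bar y+\bar x-\bar y,J(x-\bar x)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2\bar x+\bar y-\bar x,J(x-\bar y)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}$$

Ceng and Yuan [1] solve (1), together with fixed-point constraints, in a class of 2-uniformly smooth and uniformly convex spaces. As is customary, they assume that $C$ is a sunny nonexpansive retract. Some retraction hypothesis is unavoidable.

**Lemma 1.** *(cf. [2]). Let $E$ be smooth. Suppose that, for every $u\in E$, the GSVI (1) with $B_1x=x-u$ and $B_2=0$ has a solution for some $\mu_1,\mu_2>0$. Then $C$ is a nonexpansive retract.*

Indeed, the second inequality with $x=\bar x$ gives $\bar y=\bar x$. Put $Ru=\bar x$, so that $\langle Ru-u,J(x-Ru)\rangle\ge0$ for $x\in C$. Then $Ru=u$ on $C$, and adding two such inequalities gives $\|Ru-Rv\|^2\le\langle u-v,J(Ru-Rv)\rangle$.

The reach of the theory thus depends on the supply of retracts, and even one linear constraint is a difficulty. By the theorems of Kakutani [3] and James [4], a space of dimension at least three whose closed hyperplanes are all norm-one complemented is a Hilbert space. See [5] for variants, and [6,7] for nonlinear retractions. These isometric theorems leave two remedies open. One may change to an equivalent norm, and one may add a bounded number of auxiliary constraints to the given one. We show that the remedies succeed for all linear constraints only in spaces isomorphic to a Hilbert space.

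The underlying result is linear. Let $\mathcal Q_r=\mathcal Q_r(E)$ be the set of linear operators $Q$ on $E$ with $\|Q\|\le1$ and $\operatorname{rank}(I-Q)\le r$. Consider the condition

$$\text{for every }x\in E\text{ there is }Q\in\mathcal Q_k\text{ with }\|Qx\|\le\tfrac12\|x\|.\tag{$H_k$}$$

Theorem 1 states that $(H_k)$ bounds the Banach–Mazur distance from $E$ to a Hilbert space by a number depending only on $k$. It assumes no reflexivity, smoothness or convexity, and it applies in finite dimensions as well.

The closest earlier results give weaker conclusions under weaker hypotheses.

- If one can always achieve $Qx=0$, then $E$ has the proportional uniform approximation property. Johnson and Pisier [8] proved that this property characterizes weak Hilbert spaces, which need not be isomorphic to Hilbert spaces [9].
- Wu [10] studies the codimension needed for approximate Birkhoff–James orthogonality. His Theorem 2.1 shows that a space with $(H_k)$ is superreflexive and has every type below 2 and every cotype above 2. He obtains Hilbert space when the norm is also asymptotically transitive.

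We use neither result. Our hypothesis also differs from that of the Lindenstrauss–Tzafriri theorem [11], which requires all closed subspaces to be complemented: $(H_k)$ concerns one vector at a time.

## 2. Preliminaries

Let $d(E)\le\infty$ be the Banach–Mazur distance from $E$ to a Hilbert space. Let $d_m(E)$ be the supremum of $d(F)$ over subspaces of dimension at most $m$, and put $D_m=D_m(E)=\max\{d_m(E),d_m(E^*)\}$.

For a finite-rank operator $U$, let $\nu(U)$ be the infimum of $\sum\|f_i\|\|w_i\|$ over finite representations $U=\sum f_i(\cdot)w_i$. An Auerbach basis of the range gives a representation with $\operatorname{rank}U$ terms, $\|w_i\|=1$ and $\|f_i\|\le\|U\|$. In particular,

$$\nu(U)\le\|U\|\operatorname{rank}U,\qquad \nu(I-Q)\le2r\quad(Q\in\mathcal Q_r).\tag{2}$$

For $u:\ell_2^N\to E$ and $v:\ell_2^N\to E^*$, let $[u,v]$ be the matrix $(\langle ue_i,ve_j\rangle)$, and put $|u|=(\sum_i\|ue_i\|^2)^{1/2}$. The trace norm satisfies

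$$\|[u,v]\|_1\le\min\{\nu(u)\|v\|,\ \|u\|\nu(v)\}.\tag{3}$$

**Proposition 1.** *(see [12], Chapter 2). One has $d(E)=\sup\{\|[u,v]\|_1:N\ge1,\ |u|,|v|\le1\}$.*

Hence $d(E)=d(E^*)=\sup_mD_m$. Applying the proposition to finite-dimensional subspaces of $E$ and $E^*$, with the theorems of Hahn–Banach and Helly, we obtain

$$D_m=\sup\{\|[u,v]\|_1:\ |u|,|v|\le1,\ \min(\operatorname{rank}u,\operatorname{rank}v)\le m\}.\tag{4}$$

**Proposition 2.** *(see [13,14]). There is an absolute constant $c_0$ such that $d_m(E)\le c_0T_mC_m$, where $T_m$ and $C_m$ are the Rademacher type 2 and cotype 2 constants of $E$ computed with $m$ vectors.*

Both $T_m$ and $C_m$ are submultiplicative in $m$ and are at most $d_m(E)$. Therefore

$$D_{m^\beta}\le c_0D_m^{2\beta},\quad\forall m,\beta\in\mathbb N.\tag{5}$$

**Proposition 3.** *The following statements hold.*

(i) *(see [15], Chapter 13). If $E$ has type greater than 1, so does $E^*$.*

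(ii) *(see [16]). If $E$ contains no copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence.*

(iii) *(see [17]). In a reflexive space, a bounded sequence of projections with $\pi_a\pi_b=\pi_b\pi_a=\pi_b$ for $a\le b$ converges pointwise in norm.*

We call projections as in (iii) decreasing. Note that $\mathcal Q_r\mathcal Q_s\subset\mathcal Q_{r+s}$. Thus $(H_k)$ provides, for each $x$ and $l$, some $Q\in\mathcal Q_{kl}$ with $\|Qx\|\le2^{-l}\|x\|$. Condition $(H_k)$ passes to ultraproducts. It also passes to the range of a nonexpansive linear projection $\pi$, on replacing $Q$ by $\pi Q$.

**Lemma 2.** *In $(H_k)$, the operator $Q$ can be taken to be a projection.*

**Proof.** Put $U=I-Q$. If $U^2y=0$, then $Q^ny=y-nUy$, so $Uy=0$. Thus $U$ is invertible on its finite-dimensional range, and $E=\ker U\oplus U(E)$. The Cesàro means of the powers of $Q$ converge pointwise to the corresponding projection $P$ onto $\ker U$. Hence $P\in\mathcal Q_k$ and $\|Px\|=\|PQx\|\le\|Qx\|$. $\square$

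All random variables below take finitely many values, and the $\varepsilon_i$ are independent random signs. For a symmetric random vector $\xi$ in $E$, with independent copies $\xi_i$, put

$$\phi_\xi(t)=\mathbb E\Big\|\sum_{i\le t}\xi_i\Big\|,\qquad\sigma(\xi)=\sup_{f\in\mathbb B_{E^*}}\mathbb E|f(\xi)|.$$

For a random vector in $E^*$, the supremum may be taken over $\mathbb B_E$, by Goldstine's theorem.

**Lemma 3.** *Let $\theta_1,\dots,\theta_t$ be independent symmetric random vectors.*

(i) *$\mathbb E\|\sum b_i\theta_i\|$ is a nondecreasing function of each $|b_i|$.*

(ii) *If $\|\theta_i\|\le b_i$, then $(\mathbb E\|\sum\theta_i\|^4)^{1/4}\le\mathbb E\|\sum\theta_i\|+c_1(\sum b_i^2)^{1/2}$, where $c_1\ge1$ is absolute.*

(iii) *For symmetric $\xi$, one has $\mathbb E\sup_{\|f\|\le1}\sum_{i\le t}|f(\xi_i)|\le t\sigma(\xi)+4\phi_\xi(t)$.*

(iv) *If the law of $\xi$ is the average of the laws of the $\theta_i$, then $\mathbb E\|\sum\theta_i\|\le2\phi_\xi(t)$.*

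**Proof.** Part (i) is the contraction principle, and (ii) follows from the bounded differences inequality. Part (iii) follows from symmetrization and the comparison theorem for Rademacher processes; see [18] for all three. For (iv), generate each $\xi_i$ by choosing a uniform label $j$ and then a fresh copy of $\theta_j$. By (i), keeping only the first occurrence of each label does not increase the expected norm. Each label occurs with probability $1-(1-1/t)^t\ge1/2$, and Jensen's inequality finishes the proof. $\square$

**Definition 1.** *For $r\in\mathbb N$, $\tau>0$ and $x\in E$, put*

$$p_{r,\tau}(x)=\sup\mathbb E\langle Qx,\zeta\rangle.$$

*The supremum is over random pairs $(Q,\zeta)$ in $\mathcal Q_r\times\mathbb B_{E^*}$ such that $\zeta$ is symmetric and $\sigma(\zeta)\le\tau$. The two components may be dependent.*

This is a seminorm bounded by the norm and nondecreasing in $r$ and $\tau$. Moreover,

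$$p_{r,\tau}(Qx)\le p_{r+s,\tau}(x),\quad\forall Q\in\mathcal Q_s.\tag{6}$$

Informally, $p_{r,\tau}(x)$ is large if operators in $\mathcal Q_r$ can send a fixed part of $x$ in many different directions.

## 3. Main Results

**Theorem 1.** *For every $k\in\mathbb N$ there is $\Gamma(k)<\infty$ such that every real Banach space $E$ satisfying $(H_k)$ has $d(E)\le\Gamma(k)$.*

Steps 1–4 of the proof show that sums of independent vectors with small $\sigma$ behave as in a Hilbert space. Steps 5 and 6 transfer this behavior to arbitrary vectors by means of the seminorms $p_{r,\tau}$, apart from a finite-dimensional exceptional part. Steps 7–9 remove that part.

Several ingredients have precedents. Centered random vectors are tested against subspaces of small codimension in [10], Section 2. Step 2 uses Maurey's empirical method. The regrouping in Step 4 adapts Johnson's argument that weak Hilbert spaces are asymptotically Hilbertian; see [9].

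**Proof.** The letter $K$ denotes positive constants depending only on $k$. In Steps 1–6, $E$ is any space with $(H_k)$. In Steps 1–3, $\xi$ is symmetric with $\mathbb E\|\xi\|^4\le1$, and

$$\phi=\phi_\xi,\qquad\rho(t)=\Big(\frac{\phi(t)}{\sqrt t}\Big)^{1/2},\qquad\omega(t)=1+\mathbb E\sup_{\|f\|\le1}\Big(\sum_{i\le2t}f(\xi_i)^2\Big)^{1/2}.$$

**Step 1.** We claim that

$$|\rho(2t)-\rho(t)|\le K\log(2t)\Big(\frac{\omega(t)}{\sqrt t}\Big)^{1/2},\quad\forall t\in\mathbb N.\tag{7}$$

Indeed, define a seminorm on the Euclidean plane by

$$\psi(a)=\mathbb E\Big\|a_1\sum_{i\le t}\xi_i+a_2\sum_{t<i\le2t}\xi_i\Big\|.$$

It is even in each variable, and $\psi(a)\le2\phi(t)|a|\le2t|a|$. We show that it is almost rotation invariant.

Let $|a|\le1$, and let $y$ be the random vector inside the norm. Take integers $n_1,n_2\ge0$ with $\max(n_1,n_2)=t$. Let $A$ consist of $n_1$ indices from the first half of $\{1,\dots,2t\}$ and $n_2$ from the second. Put

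$$z=\sum_{i\in A}\xi_i,\qquad\lambda=\frac{n_1a_1+n_2a_2}{n_1+n_2},\qquad w=y-\lambda z=\sum_{i\le2t}b_i\xi_i.$$

Then $|\lambda|\le1$, $|b_i|\le2$ and $\sum_{i\in A}b_i=0$. Let $l=\lceil\log_2(2t)\rceil$. Choose $Q\in\mathcal Q_{kl}$ with $\|Qz\|\le\|z\|/(2t)$, and an Auerbach representation of $I-Q$, both as functions of $z$ alone. Thus $\mathbb E\|Qz\|\le1$.

Permuting the $\xi_i$ with $i\in A$ and changing the signs of the others preserves both their joint law and $z$. Since $\sum_{i\in A}b_i=0$, the average of $f(w)^2$ over these operations is at most $8\sum_if(\xi_i)^2$ for each functional $f$. Applying this to the functionals representing $I-Q$ gives $\mathbb E\|(I-Q)w\|\le Kl\omega(t)$. From $w=Qy-\lambda Qz+(I-Q)w$ we get

$$\mathbb E\|w\|\le\psi(a)+Kl\omega(t).$$

By convexity, averaging the $b_i$ within each half does not increase the left-hand side. Hence

$$\psi\big(a-\kappa(a\cdot n)n\big)\le\psi(a)+Kl\omega(t),\qquad n=\frac{(n_1,n_2)}{\sqrt{n_1^2+n_2^2}},\quad\kappa=\frac{n_1^2+n_2^2}{t(n_1+n_2)}\in[\tfrac12,1].$$

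After $l$ iterations, the argument of $\psi$ is within $1/t$ of the orthogonal projection of $a$ onto $n^\perp$. Up to the signs of the coordinates, every unit vector is within $1/t$ of some such $n$. Since $\psi$ is $2t$-Lipschitzian, every orthogonal projection $\Pi$ onto a line satisfies

$$\psi(\Pi a)\le\psi(a)+\delta\quad(|a|\le1),\qquad\delta:=K\omega(t)\log^2(2t).$$

Pass from the direction $(1,0)$ to the direction $(1,1)$, or back, by projecting successively onto $N$ equally spaced lines. The length is multiplied by $\cos^N(\pi/(4N))\ge1-1/N$. Therefore

$$|\phi(2t)/\sqrt2-\phi(t)|\le2\phi(t)/N+N\delta.$$

If $\phi(t)\ge\delta$, take $N=\lceil(\phi(t)/\delta)^{1/2}\rceil$. Otherwise use $\phi(2t)\le2\phi(t)$. In both cases the left-hand side is at most $4(\delta\phi(t))^{1/2}$, which implies (7).

**Step 2.** We claim that $E$ has type $3/2$, that $E^*$ satisfies $(H_{k'})$ with $k'$ depending only on $k$, and that

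$$\frac{\sqrt t\ \mathbb E\|\xi\|}{K\log^4(2t)}\le\phi(t)\le K\sqrt t\log^4(2t).\tag{8}$$

Indeed, $\omega(t)\le1+\sqrt{2t}$. Summing (7) over powers of two and using the monotonicity of $\phi$ gives the upper bound. By Lemma 3(iv),

$$\mathbb E\Big\|\sum_{i\le t}\varepsilon_ix_i\Big\|\le K\sqrt t\log^4(2t),\quad\forall x_1,\dots,x_t\in\mathbb B_E.\tag{9}$$

If $\sum\|x_i\|^{3/2}\le1$ and the norms are in decreasing order, then $\|x_i\|\le i^{-2/3}$. Applying (9) to dyadic blocks of indices shows that $E$ has type $3/2$ with constant $K$.

Consequently there is $n$, depending only on $k$, such that $\mathbb E\|\sum_{i\le n}\varepsilon_if_i\|\le n/8$ for all $f_i\in\mathbb B_{E^*}$. Otherwise, the $\ell_2$-sum of a sequence of counterexamples would contradict Proposition 3(i).

Let $\|f\|=1$ and let $F\subset E$ be finite-dimensional. Some convex combination $g$ of the functionals $Q^*f$, $Q\in\mathcal Q_{3k}$, has $\|g|_F\|\le1/4$. If not, separation in $F^*$ would give a unit vector $x$ with $\langle Qx,f\rangle\ge1/4$ for all $Q\in\mathcal Q_{3k}$, contrary to $(H_k)$.

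Sample $n$ terms independently from this combination. By symmetrization, their average is at expected distance at most $1/4$ from $g$. We obtain $Q_F\in\mathcal Q_{3kn}$ with $\|(Q_F^*f)|_F\|\le1/2$. Let $T$ be a pointwise weak* cluster point of the net $(Q_F^*)$. A rank bound is expressed by the vanishing of determinants, so it passes to the limit. Thus $T\in\mathcal Q_{3kn}(E^*)$ and $\|Tf\|\le1/2$.

In particular, (9) holds in $E^*$. If $f_i$ is a unit functional norming $x_i$, the inequalities of Cauchy–Schwarz and Kahane give

$$\sum_{i\le t}\|x_i\|=\mathbb E\Big\langle\sum\varepsilon_ix_i,\sum\varepsilon_if_i\Big\rangle\le K\sqrt t\log^4(2t)\ \mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.$$

Taking $x_i=\xi_i$ and integrating proves the lower bound in (8). From now on, every claim may also be applied to $E^*$.

**Step 3.** We claim that $\sigma(\xi)\le t^{-1/3}$ implies $\phi(t)\le K\sqrt t$, and that it implies $\phi(t)\ge\sqrt t/K$ if also $\mathbb E\|\xi\|\ge1/2$.

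Indeed, we may assume that $t$ is a power of two. For $s\le t$, use

$$\sum_{i\le2s}f(\xi_i)^2\le\max_{i\le2s}\|\xi_i\|\sum_{i\le2s}|f(\xi_i)|\qquad(\|f\|\le1).$$

The maximum has expectation at most $(2s)^{1/4}$. By Lemma 3(iii) and (8), the supremum over $f$ of the last sum has expectation at most $Ks^{2/3}$. The Cauchy–Schwarz inequality gives $\omega(s)\le Ks^{11/24}$. So (7) becomes

$$|\rho(2s)-\rho(s)|\le Ks^{-1/48}\log(2s).$$

These errors are summable over powers of two, which proves the upper bound.

If $\mathbb E\|\xi\|\ge1/2$, then (8) gives $\rho(s)\ge1/(K\log^2(2s))$. Fix a power of two $s_0$, depending only on $k$, at which this lower bound is more than twice the sum of the errors for $s\ge s_0$. This proves the lower bound for $t\ge s_0$. For $t<s_0$ it follows directly from (8).

**Step 4.** Let $\zeta_1,\dots,\zeta_m$ be independent symmetric random vectors in the unit ball with $\sigma(\zeta_l)\le m^{-2}$. We claim that

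$$\mathbb E\Big\|\sum_{l\le m}b_l\zeta_l\Big\|\le K\Big(\sum_{l\le m}b_l^2\Big)^{1/2}.\tag{10}$$

Indeed, normalize so that $\sum b_l^2=1$, and let $t$ be the largest power of two not exceeding $m$. By Lemma 3(i), we may round the coefficients upward in modulus to $b_l=t_l^{-1/2}$, where $t_l$ divides $t$ and now $\sum b_l^2\le2+m/t\le4$. Put $W=\sum b_l\zeta_l$ and $M=\mathbb E\|W\|$. We may assume that $M\ge2c_1$.

By Lemma 3(ii), the vector $W/(2M)$ has fourth moment at most 1. Its expected norm is $1/2$, and $\sigma(W/(2M))\le1/m$. Step 3 gives

$$\phi_W(t)\ge M\sqrt t/K.$$

On the other hand, a sum of $t$ independent copies of $W$ contains $t$ copies of $t_l^{-1/2}\zeta_l$ for each $l$. Divide these into groups of size $t_l$. There are $t\sum b_l^2\le4t$ groups in all. By Step 3 and Lemma 3(ii), the sum $\theta$ of each group has $(\mathbb E\|\theta\|^4)^{1/4}\le K_1$, where $K_1\ge2$ depends only on $k$. Also,

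$$\sigma(\theta/K_1)\le m^{-3/2}/2\le(4t)^{-1/3}.$$

The average of the laws of the groups obeys the same bounds. Lemma 3(iv) and Step 3 now give $\phi_W(t)\le K\sqrt t$. Hence $M\le K$.

**Step 5.** We claim that there are $r\in\mathbb N$ and $\eta>0$, depending only on $k$, with the following property. For each $0<\tau\le\eta$, some nonexpansive projection $\pi$ with finite-dimensional kernel satisfies

$$p_{r,\tau}(x)\ge\eta\|x\|,\quad\forall x\in\pi E.\tag{11}$$

Indeed, for a large integer $L$ put $r=k\lceil\log_2(32L)\rceil$ and $\eta=1/(16L)$. We first prove an auxiliary statement.

$(*)$ *Let $(\xi,\zeta)$ be a random pair in $\mathbb B_E\times\mathbb B_{E^*}$, with $\zeta$ symmetric, $\sigma(\zeta)\le\tau$ and $\mathbb E\langle\xi,\zeta\rangle\ge1/8$. Then $p_{r,\tau}(x)\ge\eta$ for some value $x$ of $\xi$.*

Take $L$ independent copies $(\xi_i,\zeta_i)$, and choose a random $Q\in\mathcal Q_r$ with $\|Q\sum\xi_i\|\le1/32$. By (2), and by Lemma 3(iii) and (8) in $E^*$,

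$$\mathbb E\sum_i|\langle(I-Q)\xi_i,\zeta_i\rangle|\le2r\,\mathbb E\sup_{w\in\mathbb B_E}\sum_i|\langle w,\zeta_i\rangle|\le2r(1+KL^{2/3}).$$

Fix $L$ so that the right-hand side is at most $L/32$. Then

$$\sum_i\mathbb E\langle Q\xi_i,\zeta_i\rangle\ge\frac{3L}{32},\qquad\text{whereas}\qquad\sum_{i,j}\mathbb E\langle Q\xi_j,\zeta_i\rangle\le\frac L{32}.$$

Thus $\mathbb E\langle Q\xi_j,-\zeta_i\rangle\ge\eta$ for some $i\ne j$. Conditioning on $\xi_j$ does not change the law of $\zeta_i$, and $(*)$ follows.

Now start from $\pi_0=I$. If $\pi_{a-1}$ fails (11), choose a unit vector $y_a\in\pi_{a-1}E$ with $p_{r,\tau}(y_a)<\eta$. By Lemma 2, there is a projection $P\in\mathcal Q_k(\pi_{a-1}E)$ with $\|Py_a\|\le1/2$. Put $\pi_a=P\pi_{a-1}$. These projections are decreasing, and $\pi_a\in\mathcal Q_{ka}$.

Let $f_a=\frac12(\pi_{a-1}-\pi_a)^*g_a$, where $g_a$ is a unit functional norming $y_a-\pi_ay_a$. Then

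$$\|f_a\|\le1,\qquad\langle y_a,f_a\rangle\ge\tfrac14,\qquad\langle y_b,f_a\rangle=0\quad(b>a).$$

Suppose that the construction never stops. Since $E^*$ has type $3/2$, it contains no copy of $\ell_1$, so some subsequence $(f_{a_j})$ is weakly Cauchy. The functionals $h_j=(f_{a_{j+1}}-f_{a_j})/2$ tend weakly to zero, and $\langle y_{a_{j+1}},h_j\rangle\ge1/8$.

The functions $|h_j|$ tend weakly to zero in the space of weak* continuous functions on $\mathbb B_{E^{**}}$. By Mazur's theorem, some finite convex combination $\sum\lambda_j|h_j|$ is at most $\tau$ there. The pair taking each value $\pm(y_{a_{j+1}},h_j)$ with probability $\lambda_j/2$ contradicts $(*)$. Hence the construction stops, and the claim is proved.

For later use, note that if the construction lasts $N\ge1$ steps, then

$$\sup_{x\in\mathbb B_E}\sum_{a\le N}\|\pi_{a-1}x-\pi_ax\|>\tau N.\tag{12}$$

Otherwise the uniform law on the pairs $\pm(y_a,f_a)$ would contradict $(*)$.

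**Step 6.** Let $s,m\in\mathbb N$, and let $\pi\in\mathcal Q_m$ be a projection with $p_{s,m^{-2}}(x)\ge\|x\|/s$ on $\pi E$. Let $u_0:\ell_2^N\to\pi E$ have $|u_0|\le1$. We claim that there are operators $u_1,\dots,u_m$ such that $\|u_l\|$ and $\operatorname{rank}u_l$ are nonincreasing for $l\ge0$, and

$$\nu(u_{l-1}-u_l)\le2s\|u_{l-1}\|,\qquad\sum_{l=1}^m\|u_{l-1}\|^2\le K_s.\tag{13}$$

Here $K_s$ depends only on $k$ and $s$.

Indeed, given $u_{l-1}$, choose a unit vector $h_l$ at which it attains its norm. Choose a pair $(Q_l,\zeta_l)$ admissible for $p_{s,m^{-2}}$ such that $g_l=\mathbb EQ_l^*\zeta_l$ satisfies

$$\langle u_{l-1}h_l,g_l\rangle\ge\|u_{l-1}\|/(2s).\tag{14}$$

Put $S_l=\pi\,\mathbb EQ_l$ and $u_l=S_lu_{l-1}$. These operators are deterministic. Since $u_{l-1}-u_l=\pi(I-\mathbb EQ_l)u_{l-1}$, the first bound in (13) follows from (2).

Take the $m$ pairs to be independent, and put $V=(\pi Q_m)\cdots(\pi Q_1)$. Then $\|V\|\le1$. For $x\in E$, inequality (10) in $E^*$ gives

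$$\Big(\sum_l(\mathbb E\langle Vx,\zeta_l\rangle)^2\Big)^{1/2}=\sup_{\sum b_l^2\le1}\mathbb E\Big\langle Vx,\sum_lb_l\zeta_l\Big\rangle\le K\|x\|.\tag{15}$$

Write $x_l=S_l\cdots S_1x$, with $x_0=x$, and $A_l=S_m\cdots S_{l+1}\pi$. By independence,

$$\mathbb E\langle Vx,\zeta_l\rangle=\mathbb E\langle A_lQ_lx_{l-1},\zeta_l\rangle.$$

We have $\nu(I-\pi)\le2m$ and $\nu(\pi-S_j\pi)\le2s$. Telescoping gives $\nu(I-A_l)\le4sm$. As $\sigma(\zeta_l)\le m^{-2}$, it follows that

$$|\mathbb E\langle Vx,\zeta_l\rangle-\langle x_{l-1},g_l\rangle|\le\nu(I-A_l)\,\sigma(\zeta_l)\|x\|\le4s\|x\|/m.$$

Together with (15), this yields $\sum_l\langle x_{l-1},g_l\rangle^2\le(K+4s)^2\|x\|^2$. Summing over $x=u_0e_i$, we get $\sum_l\|u_{l-1}^*g_l\|^2\le(K+4s)^2$. Now (14) gives the second bound in (13).

**Step 7.** Let $N_1\subset N_2\subset\cdots$ be closed subspaces of a Banach space $X$. Suppose that $X$ satisfies $(H_k)$ by means of operators leaving every $N_i$ invariant. We claim that the sequence $(N_i)$ is eventually constant.

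Indeed, otherwise we may assume that the inclusions are strict. Choose unit vectors $y_n\in N_n$ with $\operatorname{dist}(y_n,N_{n-1})\ge1/2$. By Step 2, $X$ contains no copy of $\ell_1$. After passing to a subsequence and relabeling, the vectors $x_n=y_n-y_{n-1}$ are weakly null and satisfy

$$x_n\in N_n,\qquad\|x_n\|\le2,\qquad\operatorname{dist}(x_n,N_{n-1})\ge1/2.$$

Fix $L$ with $q:=k\lceil\log_2(16L)\rceil<L$. For each $n_1<\dots<n_L$, choose $Q\in\mathcal Q_q$ leaving all the subspaces invariant, with $\|Q(x_{n_1}+\dots+x_{n_L})\|\le1/8$. For some $i\le L$,

$$(I-Q)N_{n_i}\subset N_{n_i-1},\tag{16}$$

since otherwise the range of $I-Q$ would contain $L$ linearly independent vectors. By Ramsey's theorem, the same $i$ works for all $L$-tuples from an infinite set of indices.

Fix $n_1<\dots<n_i$ in this set, and put $z=x_{n_1}+\dots+x_{n_i}$. Letting the remaining indices tend to infinity, we obtain a weakly null sequence $(w_j)$ and operators $Q_j$ satisfying (16), with $\|Q_j(z+w_j)\|\le1/8$. If $i=L$, we take $w_j=0$. Finite-rank operators send $(w_j)$ to zero in norm, so after passing to a subsequence,

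$$\|Q_{j-1}\cdots Q_1w_j-w_j\|\le1/8,\quad\forall j.$$

For $j\le n$, the vector $Q_n\cdots Q_1w_j$ is therefore within $1/4$ of $-Q_n\cdots Q_jz$. By (16), the latter vector equals $-x_{n_i}$ modulo $N_{n_i-1}$. Thus every convex combination $w$ of $w_1,\dots,w_n$ satisfies

$$\|w\|\ge\|Q_n\cdots Q_1w\|\ge1/4.$$

This contradicts Mazur's theorem.

**Step 8.** By Step 2, after enlarging $k$ it suffices to treat spaces $E$ such that both $E$ and $E^*$ satisfy $(H_k)$. Take $r$ and $\eta$ from Step 5, and fix an integer $m_0\ge2$ with $m_0^{-2}\le\eta$. Say that an integer $b\ge m$ is *sufficient* for $m\ge m_0$ if each of $E$ and $E^*$ has a projection in $\mathcal Q_b$ satisfying (11) with $\tau=m^{-2}$. Such integers exist by Step 5.

We claim that there is $n=n(k)$ such that no space under consideration admits integers

$$m_0\le m_1\le b_1\le m_2\le\dots\le b_{n-1}\le m_n$$

with $b_i$ sufficient for $m_i$ and

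$$D_{m_{i+1}}\ge n+4D_{b_i},\quad1\le i<n.\tag{17}$$

Indeed, suppose that for every $n$ there is such a space $E_n$, with integers $m_{n,i}$ and $b_{n,i}$. Put $\tau_{n,i}=m_{n,\min(i,n)}^{-2}$. In the ultraproduct $X$ of the $E_n$ along a free ultrafilter $\mathcal U$, define

$$N_i=\Big\{(x_n)\in X:\ \lim_{\mathcal U}p_{s,\tau_{n,i}}(x_n)=0\text{ for every }s\in\mathbb N\Big\}.$$

These closed subspaces increase with $i$. By (6), they are invariant under every operator $(Q_n)$ with $Q_n\in\mathcal Q_k(E_n)$. Hence they are eventually constant, by Step 7. The same holds for the corresponding subspaces in the ultraproduct of the $E_n^*$. Fix $i$ such that the $i$th and $(i+1)$st subspaces agree in both sequences.

There is then an $s$ such that, for $\mathcal U$-almost all $n$ and all $x$ in $E_n$ or $E_n^*$,

$$p_{r,\tau_{n,i}}(x)\ge\eta\|x\|\quad\Longrightarrow\quad p_{s,\tau_{n,i+1}}(x)\ge\|x\|/s.\tag{18}$$

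Otherwise a diagonal choice would give integers $s_n\to\infty$ along $\mathcal U$ and unit vectors $x_n$ violating (18) with $s=s_n$. These would define an element of $N_{i+1}\setminus N_i$, or of its dual counterpart.

Fix $n>i$ for which (18) holds, and write $E=E_n$, $m=m_{n,i+1}$ and $b=b_{n,i}$. Let $\pi\in\mathcal Q_b(E)$ and $\pi'\in\mathcal Q_b(E^*)$ be the projections showing that $b$ is sufficient for $m_{n,i}$. By (18), Step 6 applies to both.

Take $u,v$ as in (4). Step 6 gives sequences $(u_l)$ and $(v_l)$ starting from $u_0=\pi u$ and $v_0=\pi'v$. By (3), (13) and the Cauchy–Schwarz inequality,

$$\|[u_0,v_0]-[u_m,v_m]\|_1\le4s\sum_{l=1}^m\|u_{l-1}\|\|v_{l-1}\|\le4sK_s.$$

Monotonicity gives $\|u_m\|^2,\|v_m\|^2\le K_s/m$. One of $u_m,v_m$ has rank at most $m$, so $\|[u_m,v_m]\|_1\le K_s$. Finally,

$$[u,v]-[u_0,v_0]=[(I-\pi)u,v]+[\pi u,(I-\pi')v],$$

and each term has trace norm at most $2D_b$, by (4). We conclude that

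$$D_m\le(4s+1)K_s+4D_b.$$

Since $s$ does not depend on $n$, this contradicts (17) for large $n$.

In particular, every space with $(H_k)$ is isomorphic to a Hilbert space. For if $D_m\to\infty$, integers satisfying (17) could be chosen successively.

**Step 9.** We claim that the isomorphism constant is bounded in terms of $k$.

Indeed, let $\Lambda(N)$ be the supremum of $\sum_{a=1}^N\|\pi_{a-1}x-\pi_ax\|$ over all spaces with $(H_k)$, all decreasing nonexpansive projections $\pi_0,\dots,\pi_N$, and all unit vectors $x$. This function is nondecreasing. Grouping consecutive terms gives $\Lambda(NN')\le\Lambda(N)\Lambda(N')$.

If one of these sums exceeds $3N/4$, then at least $N/8$ of its terms are at least $1/2$. Keeping only the corresponding $\pi_a$, we obtain decreasing projections whose successive values at $x$ are at least $1/2$ apart. If this happened for arbitrarily large $N$, an ultraproduct would carry an infinite sequence of this kind. That ultraproduct has $(H_k)$, so it is reflexive by Step 8. This contradicts Proposition 3(iii).

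Thus $\Lambda(N_0)\le3N_0/4$ for some $N_0\ge2$, and $\Lambda(N)\le KN^{1-\gamma}$ for some $\gamma=\gamma(k)>0$. By (12), the construction in Step 5 lasts at most $(K/\tau)^{1/\gamma}$ steps. Hence there is an integer $\beta=\beta(k)\ge2$ such that $m^\beta$ is sufficient for every $m\ge m_0$.

Put $\Phi(t)=c_0t^{2\beta}$, $n=n(k)$ and $m_1=m_0$. Given $m_i$, put $b_i=m_i^\beta$, and let $m_{i+1}$ be the least integer satisfying (17), if there is one. In that case $m_{i+1}>b_i$ and $m_{i+1}\le(m_{i+1}-1)^\beta$. By minimality and (5),

$$D_{m_{i+1}}\le\Phi\big(n+4\Phi(D_{m_i})\big).$$

By Step 8, there is some $i<n$ for which $m_{i+1}$ does not exist. Then $d(E)\le n+4\Phi(D_{m_i})$. Since $D_{m_1}\le m_0$, these inequalities bound $d(E)$ in terms of $k$. $\square$

The next two examples show that the conclusion cannot be made isometric and that both restrictions defining $\mathcal Q_k$ are needed.

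**Example 1.** *Let $X$ be any $s$-dimensional normed space, and let $E$ be the space of operators from $\ell_2$ to $X$, with the operator norm. Given $x\in E$, let $P$ be the orthogonal projection onto $\ker x$. The operator $Qy=yP$ belongs to $\mathcal Q_{s^2}$, and $Qx=0$. Thus $E$ has $(H_{s^2})$ and contains $X$ isometrically. Also, every $k$-dimensional space has $(H_k)$, so $\Gamma(k)\ge d(\ell_1^k)=\sqrt k$.*

**Example 2.** *Let $E=\ell_p$, where $1<p<\infty$ and $p\ne2$. Every vector is halved by deleting finitely many coordinates, so the uniform rank bound cannot be dropped. For a unit vector $x$, the operator $y\mapsto y-\langle y,Jx\rangle x$ annihilates $x$. On the support of $x$, a change of density turns it into subtraction of the mean. Its norm is therefore at most $2^{|1-2/p|}$, by interpolation. Taking $p$ near $2$ shows that $\|Q\|\le1$ cannot be replaced by $\|Q\|\le1+\epsilon$ for any fixed $\epsilon>0$.*

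## 4. Applications

We first give a formulation that does not depend on the choice of norm.

**Theorem 2.** *A Banach space $E$ is isomorphic to a Hilbert space if and only if there are an integer $k$ and a norm-bounded semigroup $\mathcal S$ of linear operators with the following property: for every $x\in E$, some $T\in\mathcal S$ has $\operatorname{rank}(I-T)\le k$ and $\|Tx\|\le\|x\|/2$.*

**Proof.** For necessity, take the operators of norm at most one for an equivalent Hilbert norm. Conversely, let $M\ge1$ bound $\mathcal S$. Every member of $\mathcal S$ is nonexpansive for the $M$-equivalent norm $\sup\{\|Tx\|:T\in\mathcal S\cup\{I\}\}$. Halving $\lceil\log_2(2M)\rceil$ times in the original norm halves the new norm. Now apply Theorem 1. $\square$

Next comes the isomorphic form of the Kakutani–James theorem, for nonlinear retractions.

**Theorem 3.** *Suppose that every closed half-space of a Banach space $E$ contains a nonexpansive retract of $E$, which in turn contains a closed affine subspace of codimension at most $k$. Then $d(E)\le\Gamma(k)$. In particular, this bound holds if every closed linear hyperplane contains a norm-one complemented subspace of codimension at most $k$ in $E$.*

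**Proof.** Let $f\in E^*$ have norm one. After a translation, we have a nonexpansive retraction $R$ that fixes a closed linear subspace $Y$ of codimension at most $k$, with $f\circ R$ bounded above. In particular, $f$ vanishes on $Y$.

We linearize $R$ by the averaging method of Lindenstrauss [19]. For each $x$, the function $y\mapsto R(x+y)-y$ on $Y$ is bounded in norm by $\|x\|$. Let $Sx\in E^{**}$ be its weak* average with respect to an invariant mean on $Y$. Then $S$ is nonexpansive, $S(x+y)=Sx+y$ for $y\in Y$, and $g(x)=\langle f,Sx\rangle$ is bounded above.

Convolve $S$ with a smooth compactly supported probability density on a finite-dimensional complement of $Y$. This preserves the three properties and makes $S$ continuously differentiable. By Ekeland's variational principle, there is $x_0$ with $\|g'(x_0)\|\le1/2$.

The derivative $A=S'(x_0):E\to E^{**}$ has norm at most one and fixes $Y$. Define $T$ on $E^*$ by $\langle x,Th\rangle=\langle h,Ax\rangle$. Then $\|T\|\le1$, the range of $I-T$ lies in $Y^\perp$, and $\|Tf\|=\|g'(x_0)\|\le1/2$. Thus $E^*$ has $(H_k)$, and $d(E)=d(E^*)\le\Gamma(k)$. $\square$

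**Theorem 4.** *Let $E$ be a smooth Banach space not isomorphic to a Hilbert space, and let $k\in\mathbb N$. There is a closed half-space $\Omega$ with the following property. For every nonempty closed convex set $C\subset\Omega$ of the form*

$$C=\{x\in E:(f_1(x),\dots,f_k(x))\in Z\},\qquad f_i\in E^*,\quad Z\subset\mathbb R^k,$$

*there is $u\in E$ such that the GSVI (1), with the 1-inverse-strongly accretive mappings $B_1x=x-u$ and $B_2=0$, has no solution for any $\mu_1,\mu_2>0$.*

**Proof.** Take a half-space for which the hypothesis of Theorem 3 fails. Each such $C$ contains a closed affine subspace of codimension at most $k$, so it is not a nonexpansive retract. Apply Lemma 1. $\square$

Theorem 1 also restricts the operators that can occur in (1). In a Hilbert space, every unit vector is fixed by a 1-inverse-strongly accretive operator of rank one. Compare this with the following result.

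**Theorem 5.** *Let $E$ be smooth, uniformly convex and not isomorphic to a Hilbert space. For every $k\in\mathbb N$ and $\epsilon\in(0,1)$ there is a unit vector $x$ such that*

$$\|B(y+tx)-By\|\le\epsilon|t|/\alpha,\quad\forall y\in E,\ t\in\mathbb R,$$

*whenever $B:E\to E$ is $\alpha$-inverse-strongly accretive and takes its values in a subspace of dimension at most $k$.*

**Proof.** By scaling we may take $\alpha=1$, so that $B$ is nonexpansive. Suppose that the inequality fails for each unit vector $x$, with some $B$, $y$ and $t$.

Mollify the restriction of $B$ to a finite-dimensional subspace containing $x$ and $y$, and average its derivative along $[y,y+tx]$. Take a pointwise cluster point as the mollifier shrinks and the subspace increases. We obtain a linear operator $U$ of rank at most $k$ with

$$\|U\|\le1,\qquad\|Ux\|\ge\epsilon,\qquad\langle Uw,Jw\rangle\ge0\quad\forall w\in E.$$

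The last property gives $\|w+\lambda Uw\|\ge\|w\|$ for $\lambda\ge0$. Hence $Q=(I+U)^{-1}$ belongs to $\mathcal Q_k$. For $w=Qx$ we have $Ux=(I+U)(x-w)$, so $\|x-w\|\ge\epsilon/2$. If $\delta_E$ is the modulus of convexity, then

$$\|Qx\|\le\|w+\tfrac12Uw\|=\|(x+w)/2\|\le1-\delta_E(\epsilon/2).$$

Thus a bounded number of such operators halves any given vector. Theorem 1 makes $E$ isomorphic to a Hilbert space, a contradiction. $\square$

## 5. Conclusions

A real Banach space with $(H_k)$ lies within a distance of Hilbert space that depends only on $k$. Consequently, in a space not isomorphic to a Hilbert space, no equivalent norm lets every linear constraint be completed to a nonexpansive retract by a bounded number of further linear constraints. Particular retracts, such as order intervals in $L_p$, are not affected by this conclusion.

The proof gives no explicit upper bound for $\Gamma(k)$. We do not know whether the lower bound $\sqrt k$ has the correct order, or whether a polynomial bound holds.
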